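\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\def\Tr{\operatorname{Tr}}
\def\diag{\operatorname{diag}}
\def\id{\mathrm{id}}
\def\av#1{\left\langle #1\right\rangle}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bD{\mathbf D}\def\bE{\mathbf E}
\def\bF{\mathbf F}\def\bG{\mathbf G}\def\bH{\mathbf H}\def\bI{\mathbf I}
\def\bM{\mathbf M}\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bR{\mathbf R}
\def\bS{\mathbf S}\def\bT{\mathbf T}\def\bU{\mathbf U}\def\bW{\mathbf W}
\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\cC{\mathcal C}\def\cF{\mathcal F}\def\cJ{\mathcal J}
\def\cK{\mathcal K}\def\cO{\mathcal O}\def\cT{\mathcal T}

\begin{document}

\title{A Short Proof of the Moustakas--Simon Formulas for Multiple-Path MIMO Channels with Bounded Correlations}
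\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moustakas and Simon used the replica method to find the mean, variance
and skewness of the mutual information of large wideband Gaussian MIMO
channels, and concluded that its distribution is asymptotically
Gaussian. We give a short proof of their formulas, with the error
terms they stated, and show that the $p$-th cumulant is $\cO(n^{2-p})$
for $n$ transmit antennas. We assume a fixed number of frequencies,
$\cO(n)$ receive antennas, and a bound on the sum over paths of the
products of the spectral norms of the receive and transmit
correlations, the latter weighted by path power and input covariance.
The number of paths is arbitrary. The Gaussian limit follows whenever
the variance stays away from zero. The proof divides an averaged
inverse determinant, which solves a heat equation, by an explicit
Gaussian solution and applies Gronwall's inequality to the logarithm
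of the quotient. It needs no saddle-point integration, no analytic
continuation and no separate calculation of the variance.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ince} the work of \cite{FG,Tel}, the mutual
information of a fading multi-antenna link has been studied as a
random variable, whose mean gives the ergodic rate and whose quantiles
give the outage rates. Its first few cumulants were calculated in
\cite{MSS} for large narrowband channels with Kronecker-product
correlations. Moustakas and Simon \cite{MS} extended the calculation
to wideband channels in which each path has its own delay and
correlations. Their derivation rests on three unproved hypotheses:
that the generating function can be continued from integer arguments,
that this continuation commutes with the large antenna limit, and that
a symmetric saddle point dominates a certain contour integral.

Parts of this picture have since been proved. Hachem, Khorunzhiy,
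Loubaton, Najim and Pastur \cite{HKLNP} obtained the mean, up to
$\cO(1/n)$, and the Gaussian limit for one path and one frequency.
Dupuy and Loubaton \cite{DL} obtained the mean to the same accuracy
for several paths, together with the ergodic capacity. These two works
are the closest to ours. Both derive approximate equations for an
averaged resolvent, compare their solution with that of the exact
equations, and integrate over the signal-to-noise ratio. The
fluctuations in \cite{HKLNP} require further approximations for
products of two resolvents. Related results concern the mean for
general covariances \cite{ZTZXS}, fluctuations for variance profiles
\cite{HLN} and block Gaussian matrices \cite{DMB}, and finite-size
corrections for i.i.d.\ channels \cite{CM}. We know of no earlier proof
of the variance formula or the $1/n$ terms for the general multipath
model of \cite{MS}.

In this paper the cumulants are read off from a single function, which
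is controlled by one application of Gronwall's inequality. The only
estimate on a resolvent that we use is that its norm is at most one.
Under the norm bounds of Assumption \ref{ass}, and for a fixed number
of frequencies, we obtain the following results:
\begin{itemize}
\item The $p$-th cumulant is $\cO(n^{2-p})$ (section \ref{sec:poly}).
\item The mean and variance are given to leading order by the formulas
of \cite{MS}. If the variance stays away from zero, the distribution
is asymptotically Gaussian (section \ref{sec:meanvar}).
\item The $1/n$ terms of the mean and skewness are correct up to
$\cO(n^{-3})$, and the variance up to $\cO(n^{-2})$ (section
\ref{sec:higher}).
\item If the received power per antenna stays away from zero, the
water-filling rule of \cite{MS} achieves the ergodic capacity up to
$\cO(1/n)$ (section \ref{sec:cap}).
\end{itemize}
No bounds on the correlations are stated in \cite{MS}, but the Gaussian
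limit is false without some restriction (section \ref{sec:stat}). Ours
is implied by the hypotheses of \cite{HKLNP} and of \cite{DL}.

Several ingredients are borrowed. The heat equation for an averaged
inverse determinant, and its relation to characteristics, appear for
Hermitian Brownian motion in Blaizot, Grela, Nowak and Warcho{\l}
\cite{BGNW}. Division by a Gaussian solution is the classical Appell
transformation \cite{Wid}, and our interpolation is in the spirit of
Guerra \cite{Gue}. Cumulants were computed by iterating a covariance
identity by Nourdin and Peccati \cite{NP}, and the merging of resolvent
traces into one bounded trace underlies Rivasseau's loop vertex
expansion \cite{Riv}. Positivity is used to treat the fixed-point
equation in \cite{HRS,ZTZXS}. The final count of pairings is that of
\cite{MS}. Our contribution is to combine these into a complete proof.

\subsection{Outline}

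Section \ref{sec:model} describes the channel and section
\ref{sec:mi} states the theorem, which is proved in section
\ref{sec:frame}. Section \ref{sec:analysis} treats the outage rate and
an example. Appendix \ref{app:gauss} states the three standard
Gaussian facts that we use, Appendix \ref{app:higher} lists the $1/n$
terms, and Appendix \ref{app:Q} optimizes the input covariance.

\subsection{Notation}

\subsubsection{Matrices}
Matrices are bold, $\bI$ is the identity, $\|\cdot\|$ is the spectral
norm, and $(\bA,\bB)=\Tr\bA\bB$. For a linear map on matrices,
$\|\cdot\|$ is the induced norm, $\operatorname{tr}$ and $\det$ are its
trace and determinant, and symmetry refers to the form
$(\cdot,\cdot)$. The derivative in the direction $\bA$ is
$\partial_{\bA}$.

\subsubsection{Orders}
We write $n=n_t$. Constants in $\cO(\cdot)$ depend only on the numbers
$K$ and $M$ below and on fixed integers, such as the order of a
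cumulant or derivative.

\subsubsection{Expectations}
Brackets $\av{\cdot}$ denote Gaussian averages. A subscript restricts
the average to the variables shown.

\section{Multipath MIMO Channel Model}
\label{sec:model}

There are $n$ transmit antennas, $n_r$ receive antennas, $M$
frequencies and $L$ paths with delays $m_0,\ldots,m_{L-1}$. The channel
at frequency $k=0,\ldots,M-1$ is
\begin{equation}
\hat\bG_k=\sum_{l=0}^{L-1}\omega_l^k\,\bG_l,\qquad
\omega_l=e^{2\pi i m_l/M}.
\end{equation}
It is known to the receiver. The noise is white with unit variance,
and the input is Gaussian with a deterministic covariance $\bQ\ge0$,
$\Tr\bQ=n$.

\subsection{Channel Statistics}
\label{sec:stat}

Path $l$ has power $\rho_l\ge0$ and correlation matrices
$\bR_l,\bT_l\ge0$. That is,
$\bG_l=\sqrt{\rho_l/n}\,\bR_l^{1/2}\bW_l\bT_l^{1/2}$, where all entries
of the $n_r\times n$ matrices $\bW_l$ are independent
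$\mathcal{CN}(0,1)$. We put $\bar\bT_l=\rho_l\bQ^{1/2}\bT_l\bQ^{1/2}$.

\begin{assumption}[Bounded Correlations]
\label{ass}
The number $M$ is fixed and, for a constant $K$,
\begin{equation}
n_r\le Kn,\qquad \sum_l\|\bR_l\|\,\|\bar\bT_l\|\le K .
\end{equation}
\end{assumption}

The matrices may be singular and need not commute, and $L$ may grow
with $n$. To see that a restriction is needed, take $M=L=\rho_0=1$,
$\bQ=\bI$ and $\bR_0=\bT_0=n\,\mathbf a\mathbf a^\dagger$ for a unit
vector $\mathbf a$. The mutual information is then
$\log(1+n|\zeta|^2)$ with $\zeta\sim\mathcal{CN}(0,1)$. After
subtraction of $\log n$ it converges to $\log|\zeta|^2$, which is not
Gaussian.

\section{Wideband Mutual Information}
\label{sec:mi}

The mutual information $I$, its generating function $g$ and its
cumulants $\cC_p$ are defined by
\begin{equation}
I=\sum_{k=0}^{M-1}\log\det(\bI+\hat\bG_k\bQ\hat\bG_k^\dagger),\qquad
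g(\nu)=\av{e^{-\nu I}},\qquad \cC_p=(-1)^p(\log g)^{(p)}(0).
\end{equation}

\subsection{Statistics of Mutual Information}

The formulas of \cite{MS} involve the equations
\begin{equation}
\label{eq:rt}
r_l=\frac1n\Tr\bar\bT_l\bF_t,\quad t_l=\frac1n\Tr\bR_l\bF_r,\qquad
\bF_r=\Big(\bI+\sum_l r_l\bR_l\Big)^{-1},\quad
\bF_t=\Big(\bI+\sum_l t_l\bar\bT_l\Big)^{-1},
\end{equation}
and the $L\times L$ matrices
\begin{equation}
(\bM_r)_{ll'}=\frac1n\Tr\bR_l\bF_r\bR_{l'}\bF_r,\qquad
(\bM_t^{kk'})_{ll'}=\frac{(\omega_l/\omega_{l'})^{k-k'}}{n}
\Tr\bar\bT_l\bF_t\bar\bT_{l'}\bF_t .
\end{equation}
The predicted mean and variance are
\begin{equation}
\label{eq:GV}
\Gamma=-M\Big[\log\det\bF_r+\log\det\bF_t+n\sum_l r_lt_l\Big],\qquad
V=-\sum_{k,k'}\log\det(\bI-\bM_r\bM_t^{kk'}).
\end{equation}

\begin{theorem}
\label{thm}
Equations (\ref{eq:rt}) have exactly one nonnegative solution. Under
Assumption \ref{ass},
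\begin{equation}
\label{eq:main}
\cC_1=\Gamma-a_1+\cO(n^{-3}),\qquad
\cC_2=V+\cO(n^{-2}),\qquad
\cC_3=-6a_3+\cO(n^{-3}),
\end{equation}
where $a_1,a_3=\cO(1/n)$ are given by (\ref{eq:a1}), (\ref{eq:a3}).
Moreover $\cC_p=\cO(n^{2-p})$ for every $p\ge1$. If $V$ stays bounded
away from zero as $n\to\infty$, then $(I-\Gamma)/\sqrt V$ converges in
distribution to $\mathcal N(0,1)$.
\end{theorem}

\section{Mathematical Framework}
\label{sec:frame}

We collect all frequencies in one Hermitian matrix of size
$d=M(n_r+n)=\cO(n)$:
\begin{equation}
\label{eq:X}
\bH=\diag_k(\hat\bG_k\bQ^{1/2}),\qquad
\bX=\begin{pmatrix}0&\bH\\ \bH^\dagger&0\end{pmatrix},\qquad
I=\log\det(\bI+i\bX).
\end{equation}
Let $\bR_l^{kk'}$ be the $d\times d$ matrix whose only nonzero block is
$\bR_l$, in position $(k,k')$ of the upper left corner. Let
$\bT_l^{kk'}$ likewise have $\omega_l^{k'-k}\bar\bT_l$ in position
$(k,k')$ of the lower right corner. Let $(\bU_\alpha,\bU'_\alpha)$ run
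over all pairs $(\bR_l^{kk'},\bT_l^{k'k})$ and
$(\bT_l^{kk'},\bR_l^{k'k})$. Since
$\langle\bW_l\bA\bW_l^\dagger\rangle=(\Tr\bA)\bI$ and
$\av{\bW_l\bA\bW_l}=0$, we have
\begin{equation}
\label{eq:eta}
\eta(\bA):=\av{\bX\bA\bX}=\frac1n\sum_\alpha\bU_\alpha\,(\bU'_\alpha,\bA),
\qquad \sum_\alpha\|\bU_\alpha\|\,\|\bU'_\alpha\|=\cO(1).
\end{equation}
The map $\eta$ has norm $\cO(1)$, preserves positivity, and takes
values that are block diagonal in the splitting (\ref{eq:X}). It is
symmetric, and hence so is the tensor
$\sum_\alpha\bU_\alpha\otimes\bU'_\alpha$. In components,
(\ref{eq:eta}) says
$\av{X_{ab}X_{ce}}=n^{-1}\sum_\alpha(\bU_\alpha)_{ae}(\bU'_\alpha)_{cb}$,
which gives
\begin{equation}
\label{eq:merge}
\av{\Tr(\bA\bX)\,\Tr(\bB\bX)}=\frac1n\sum_\alpha\Tr\bA\bU_\alpha\bB\bU'_\alpha .
\end{equation}
We will often use that $\|(\bY+i\bB)^{-1}\|\le1$ when $\bY\ge\bI$ and
$\bB$ is Hermitian. Throughout, $\bX'$ and $\bX''$ are independent
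copies of $\bX$.

\subsection{Size of the Cumulants}
\label{sec:poly}

We first show that $\log g$ is nearly a polynomial, so that a few of
its values determine the cumulants.

\begin{lemma}
\label{lem:poly}
For $p\ge2$ we have $\cC_p=\cO(n^{2-p})$. For each $P\ge1$, uniformly
in real $\nu$,
\begin{equation}
\label{eq:poly}
\log g(\nu)=\sum_{p=1}^P\frac{(-\nu)^p}{p!}\,\cC_p+\cO(|\nu|^{P+1}n^{1-P}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For a function $f$ of $\bX$, define
\[
(\cT f)(\bX)=\int_0^1\av{(\partial_{\bX''}f)\big(u\bX+\sqrt{1-u^2}\,\bX'\big)\,
(\partial_{\bX''}I)(\bX)}_{\bX',\bX''}du .
\]
The covariance identity (Fact \ref{f:cov}) gives
$\av{fe^{-\nu I}}=\av{f}g(\nu)-\nu\av{(\cT f)e^{-\nu I}}$. Applying it
$P$ times, starting from $f=I$, we find
\begin{equation}
\label{eq:iter}
-\frac{g'(\nu)}{g(\nu)}=\sum_{j=0}^{P-1}(-\nu)^j\av{\cT^jI}
+(-\nu)^P\,\frac{\av{(\cT^PI)e^{-\nu I}}}{\av{e^{-\nu I}}} .
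\end{equation}

Call $\Tr\prod_{j=1}^m\bA_j(\bI+ic_j\bX+i\bB_j)^{-1}$ a word of length
$m$ if $\|\bA_j\|\le1$, $0\le c_j\le1$ and the $\bB_j$ are Hermitian. A
word has modulus at most $d$. Its derivative along $\bX''$ is a sum of
$m$ terms $\Tr\bA\bX''$, where $\bA$ is a product of the same kind with
$m+1$ factors. For fixed $u$ and $\bX'$, the substitution in $\cT$
preserves this form. Also
$\partial_{\bX''}I=i\Tr(\bI+i\bX)^{-1}\bX''$. By (\ref{eq:merge}), the
average over $\bX''$ merges the two traces. Thus $\cT$ sends a word of
length $m$ to $\cO(1/n)$ times an average of words of length $m+2$, and
sends $I$ to $\cO(1/n)$ times an average of words of length $2$. The
averaging measures do not depend on $\bX$.

It follows that $|\cT^jI|=\cO(n^{1-j})$ for $j\ge1$, uniformly in
$\bX$. The last term of (\ref{eq:iter}) is therefore
$\cO(|\nu|^Pn^{1-P})$. Comparing Taylor coefficients gives
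$\cC_p=(p-1)!\av{\cT^{p-1}I}$, and integrating gives (\ref{eq:poly}).
\end{IEEEproof}

\subsection{Fixed-Point Analysis}

\begin{lemma}
\label{lem:fix}
The equation $\bF^{-1}=\bI+\eta(\bF)$ has exactly one solution
$\bF>0$. Put $\cF\bA=\bF\bA\bF$ and $\cJ_s=\id+s\eta\cF$. For
$0\le s\le1$ we have $\|\cJ_s^{\pm1}\|=\cO(1)$ and $\det\cJ_s>0$.
\end{lemma}

\begin{IEEEproof}
Brouwer's theorem, applied to $\bF\mapsto(\bI+\eta(\bF))^{-1}$ on
$0\le\bF\le\bI$, gives a solution. Given two solutions, let $c\ge1$ be
least with $\bF_1\le c\bF_2$ and $\bF_2\le c\bF_1$. If $c>1$, then
$\bF_1^{-1}\le\bI+c\,\eta(\bF_2)<c\bF_2^{-1}$, so $\bF_2<c\bF_1$.
Likewise $\bF_1<c\bF_2$, contradicting the choice of $c$.

Let $\kappa=\|\bF^{-1}\|=\cO(1)$. The map $\eta\cF$ preserves
positivity and sends $\bF^{-1}$ to
$\bF^{-1}-\bI\le(1-1/\kappa)\bF^{-1}$. A Hermitian $\bA$ with
$\|\bA\|\le1$ lies between $\pm\bF^{-1}$, so
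$\|(\eta\cF)^j\bA\|\le\kappa(1-1/\kappa)^j$. Splitting a general matrix
into Hermitian and anti-Hermitian parts and summing the geometric
series gives $\|\cJ_s^{-1}\|\le2\kappa^2$. The bound on $\cJ_s$ is
immediate. Its determinant is real because it preserves Hermitian
matrices, and positive by continuity from $s=0$.
\end{IEEEproof}

Brouwer's theorem also applies within the invariant set of matrices
$\diag(\bI_M\otimes\bF_r,\bI_M\otimes\bF_t)$, where the equation for
$\bF$ becomes (\ref{eq:rt}). This proves the first claim of Theorem
\ref{thm}. Furthermore,
\begin{equation}
\label{eq:GV2}
\Gamma=-\log\det\bF-\tfrac12(\bF,\eta\bF)=\cO(n),\qquad V=-\log\det\cJ_1 .
\end{equation}
The first formula follows by substitution. For the second, the identity
$\det(\bI+\bA\bB)=\det(\bI+\bB\bA)$ gives
\begin{equation}
\label{eq:syl}
\det\cJ_s=\det\Big[\delta_{\alpha\beta}+\frac sn(\bU'_\alpha,\cF\bU_\beta)\Big]
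=\prod_{k,k'}\det\begin{pmatrix}\bI&s\bM_t^{kk'}\\ s\bM_r&\bI\end{pmatrix}
=\prod_{k,k'}\det(\bI-s^2\bM_r\bM_t^{kk'}).
\end{equation}
Since $\bM_r$ and $\bM_t^{kk'}$ are Gram matrices and (\ref{eq:syl})
does not vanish on $[0,1]$, the eigenvalues of $\bM_r\bM_t^{kk'}$ lie
in $[0,1)$. Each term of $V$ in (\ref{eq:GV}) is therefore well defined
and nonnegative.

\subsection{The Heat Equation}

For complex matrices $\bY$ with $\bY+\bY^\dagger>0$, let
\[
h(s,\bY)=\av{\det(\bY+i\sqrt s\,\bX)^{-1}} .
\]
Then $h(0,\cdot)$ is explicit and $h(1,\bI)=g(1)$. The integrand is
holomorphic in $\bY$ and its derivatives are bounded in $\bX$, locally
uniformly in $\bY$, so we may differentiate under the average. The
function $f=1/\det$ satisfies
\[
\partial_\bA\partial_\bB f(\bY)=f(\bY)\big[\Tr(\bY^{-1}\bA)\Tr(\bY^{-1}\bB)
+\Tr\bY^{-1}\bA\bY^{-1}\bB\big].
\]
Set $\bA=\bB=\bX'$ and average. By (\ref{eq:merge}) the product of
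traces becomes a single trace, and by (\ref{eq:eta}) the single trace
becomes a product. The result is
$n^{-1}\sum_\alpha\partial_{\bU_\alpha}\partial_{\bU'_\alpha}f$. Fact
\ref{f:heat} now gives
\begin{equation}
\label{eq:heat}
\partial_sh=-\tfrac12\Delta h,\qquad
\Delta=\frac1n\sum_\alpha\partial_{\bU_\alpha}\partial_{\bU'_\alpha}.
\end{equation}

We compare $h$ with the Gaussian solution $q$ of (\ref{eq:heat}) that
agrees with it to second order at $s=0$, $\bY=\bF^{-1}$. The segment
$\bY_s=\bI+(1-s)\eta(\bF)$ joins $\bF^{-1}$ to $\bI$. With
$\bD=\bY-\bY_s$ and the symmetric map
$\cK_s=\cF\cJ_s^{-1}=(\cF^{-1}+s\eta)^{-1}$, define
\begin{equation}
\label{eq:q}
\log q(s,\bY)=\log\det\bF+\tfrac s2(\bF,\eta\bF)-\tfrac12\log\det\cJ_s
-(\bF,\bD)+\tfrac12(\bD,\cK_s\bD).
\end{equation}
The gradient of $\log q$ is $\bP=\cK_s\bD-\bF$. Using
$\partial_s\bD=\eta\bF$, $\partial_s\cK_s=-\cK_s\eta\cK_s$ and
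$\partial_s\log\det\cJ_s=\operatorname{tr}\eta\cK_s$, we get
\[
\partial_s\log q=-\tfrac12\operatorname{tr}\eta\cK_s-\tfrac12(\bP,\eta\bP)
=-\frac{\Delta q}{2q}.
\]
So $q$ does solve (\ref{eq:heat}). By (\ref{eq:GV2}), its final value
$\log q(1,\bI)=-\Gamma+V/2$ contains both the predicted mean and the
predicted variance.

By the product rule,
$(\partial_s+\partial_{\eta\bP})(h/q)=-\frac12\Delta(h/q)$. On the line
$\bY=\bY_s+\cJ_s\bZ$ we have $\bP=\cF\bZ-\bF$ and $d\bY/ds=\eta\bP$.
Hence $v(s,\bZ)=(h/q)(s,\bY_s+\cJ_s\bZ)$, defined for small $\bZ$,
satisfies
\begin{equation}
\label{eq:v}
\partial_sv=-\tfrac12\Delta_sv,\qquad
\Delta_s=\frac1n\sum_\alpha\partial_\alpha\partial'_\alpha,
\end{equation}
where $\partial_\alpha$ and $\partial'_\alpha$ are the derivatives in
$\bZ$ along $\cJ_s^{-1}\bU_\alpha$ and $\cJ_s^{-1}\bU'_\alpha$. At the
two ends,
\begin{equation}
\label{eq:ends}
\log v(0,\bZ)=\sum_{j\ge3}\frac{(-1)^j}{j}\Tr(\bF\bZ)^j,\qquad
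\log v(1,0)=\log g(1)+\Gamma-\frac V2 .
\end{equation}

\subsection{Mean and Variance of the Mutual Information}
\label{sec:meanvar}

It remains to show that $v(1,0)$ is close to one. Since $\bY_s\ge\bI$
is block diagonal, the Schur complement formula shows that
$\det(\bY_s+i\sqrt s\,\bX)>0$. Thus $v(s,0)>0$, and $w=\log v$ is
defined near $\bZ=0$. Let $N_j(s)$ be the supremum of
$|\partial_{\bA_1}\cdots\partial_{\bA_j}w(s,0)|$ over directions of norm
at most one, with $N_0(s)=|w(s,0)|$.

\begin{lemma}
\label{lem:gron}
Uniformly in $0\le s\le1$, we have $N_0=\cO(1/n)$, $N_1,N_2=\cO(1)$,
and $N_j=\cO(n)$ for $j\ge3$.
\end{lemma}

\begin{IEEEproof}
We begin with the crude bound $N_j=\cO(n)$ for all $j\ge1$. Let
$\phi(\bZ)=\log\det(\bY_s+\cJ_s\bZ+i\sqrt s\,\bX)$, with $\phi(0)$ real,
and write
\[
w=-\log q-\av{\phi}+\log\av{e^{-(\phi-\av\phi)}} .
\]
Each derivative of $\phi$ at $0$ is a sum of traces of products of the
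resolvent $(\bY_s+i\sqrt s\,\bX)^{-1}$ with deterministic matrices of
norm $\cO(1)$. With (\ref{eq:q}), this shows that the first two terms
have derivatives $\cO(n)$.

Now let $\psi$ be $\phi(0)$ or one of these derivatives of $\phi$. Then
$\partial_{\bX'}\psi=\Tr\bA\bX'$ with $\|\bA\|=\cO(1)$, and
$\av{|\Tr\bA\bX'|^2}_{\bX'}=\cO(1)$ by (\ref{eq:merge}). So $\psi$ is an
$\cO(1)$-Lipschitz function of the underlying standard Gaussian
variables. By Fact \ref{f:conc} and H\"older's inequality,
$\av{e^{-(\phi-\av\phi)}}$ and each of its derivatives are $\cO(1)$ at
$\bZ=0$. Its value there is at least one by Jensen's inequality. Its
logarithm therefore has derivatives $\cO(1)$, and the crude bound
follows.

By (\ref{eq:v}),
\[
\partial_sw=-\frac1{2n}\sum_\alpha\big(\partial_\alpha\partial'_\alpha w
+\partial_\alpha w\,\partial'_\alpha w\big),
\]
and by (\ref{eq:ends}), $N_0,N_1,N_2$ vanish at $s=0$. Differentiate
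zero, one and two times in $\bZ$, and integrate in $s$. By
(\ref{eq:eta}) and Lemma \ref{lem:fix}, there is $c=\cO(1)$ with
\[
N_0(s)\le\frac cn\int_0^s(N_2+N_1^2),\qquad
N_1(s)\le\frac cn\int_0^s(N_3+N_2N_1),\qquad
N_2(s)\le\frac cn\int_0^s(N_4+N_3N_1+N_2^2).
\]
In the last two inequalities, use the crude bound on one factor of each
term. This gives
\[
N_1(s)+N_2(s)\le\cO(1)\int_0^s(1+N_1+N_2),
\]
so $N_1+N_2=\cO(1)$ by Gronwall's inequality. The first inequality then
gives $N_0=\cO(1/n)$.
\end{IEEEproof}

For a fixed positive integer $\nu$, replace $\bH$ by
$\bH\otimes\bI_\nu$, which replaces $I$ by $\nu I$. Then
(\ref{eq:eta}) holds with the pairs
$(\bU_\alpha\otimes\mathbf e_{\mu\mu'},\bU'_\alpha\otimes\mathbf e_{\mu'\mu})$,
where the $\mathbf e_{\mu\mu'}$ are the $\nu\times\nu$ matrix units, so
the argument above applies. The matrix $\bF$ becomes
$\bF\otimes\bI_\nu$ and $\cJ_s$ becomes $\cJ_s\otimes\id$. By
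(\ref{eq:GV2}), $\Gamma$ and $V$ become $\nu\Gamma$ and $\nu^2V$.
Writing $v_\nu$ for the new quotient, we obtain
\begin{equation}
\label{eq:gnu}
\log g(\nu)=-\nu\Gamma+\frac{\nu^2}2V+\log v_\nu(1,0),\qquad
\log v_\nu(1,0)=\cO(1/n).
\end{equation}
Comparing this at $\nu=1,2$ with (\ref{eq:poly}) for $P=2$ gives
\[
\cC_1=\Gamma+\cO(1/n),\qquad \cC_2=V+\cO(1/n).
\]
If $V$ stays away from zero, (\ref{eq:poly}) now shows that
$\langle e^{-\nu(I-\Gamma)/\sqrt V}\rangle\to e^{\nu^2/2}$ for every real
$\nu$, which implies the Gaussian limit. This proves all of Theorem
\ref{thm} except the finer estimates (\ref{eq:main}).

\subsection{Higher Order Terms}
\label{sec:higher}

These follow by iterating (\ref{eq:v}), with no further probabilistic
estimate. The operators $\Delta_s$ have coefficients independent of
$\bZ$, so they commute. With $\Theta_s=-\frac12\int_s^1\Delta_u\,du$,
the following derivative telescopes:
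\[
\frac{\partial}{\partial s}\sum_{j=0}^{8}\frac{\Theta_s^j\,v}{j!}
=-\frac{\Theta_s^8\Delta_sv}{2\cdot8!}.
\]
The right side has nine factors $1/n$ and eighteen derivatives. Lemma
\ref{lem:gron} gives $N_j=\cO(n^{j/3})$ for all $j\ge0$, so the
derivatives of $v=e^w$ of order eighteen are $\cO(n^6)$ at $\bZ=0$.
Integrating in $s$, we find
\begin{equation}
\label{eq:wick}
v(1,0)=\sum_{j=0}^8\frac{\Theta_0^j\,v}{j!}(0,0)+\cO(n^{-3}),\qquad
\Theta_0=-\frac1{2n}\sum_\alpha\partial_{\cJ_1^{-1}\bU_\alpha}\partial_{\bU'_\alpha}.
\end{equation}
The formula for $\Theta_0$ holds because $\Delta_s$ is obtained from
$\Delta$ by replacing $\eta$ with the symmetric map
$\cJ_s^{-1}\eta(\id+s\cF\eta)^{-1}=\cJ_s^{-2}\eta=\partial_s(s\cJ_s^{-1}\eta)$.

Use (\ref{eq:ends}) to expand $v(0,\bZ)$ in products of traces. At
$\bZ=0$ the operator $\Theta_0^j/j!$ selects the products of degree $2j$
and gives $(-1)^j$ times the sum over all pairings of their $2j$
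factors $\bF\bZ$. Each pair is replaced by
\begin{equation}
\label{eq:AB}
\bA_\alpha=n^{-1/2}\,\bF\,(\cJ_1^{-1}\bU_\alpha),\qquad
\bB_\alpha=n^{-1/2}\,\bF\,\bU'_\alpha ,
\end{equation}
and summed over its own index $\alpha$. By symmetry, the order within a
pair does not matter. A pairing of a product of $m$ traces contributes
$\cO(n^{m-j})$, and $3m\le2j$.

For $v_\nu$, the sum over matrix units multiplies this contribution by
$\nu^\ell$. Here $\ell\le2j$ is the number of cycles of the permutation
$\sigma\pi$, where $\sigma$ has the $m$ traces as its cycles and $\pi$
transposes the $j$ pairs. Taking signs of permutations shows that
$\ell\equiv j-m\pmod2$. Let $D_1(\nu)$ and $D_2(\nu)$ collect the terms
with $j-m=1$ and $j-m=2$. Then $D_1=a_1\nu+a_3\nu^3$ (Appendix
\ref{app:higher}), while $D_2$ is an even polynomial of degree at most
$12$ with coefficients $\cO(n^{-2})$. For each fixed positive integer
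$\nu$, (\ref{eq:gnu}) becomes
\[
\log g(\nu)=-\nu\Gamma+\frac{\nu^2}2V+a_1\nu+a_3\nu^3
+\Big[D_2(\nu)-\frac12D_1(\nu)^2\Big]+\cO(n^{-3}).
\]
This polynomial and the one in (\ref{eq:poly}) with $P=4$ agree up to
$\cO(n^{-3})$ at $\nu=1,\ldots,13$. By Lagrange interpolation their
coefficients agree up to $\cO(n^{-3})$. The bracket is even and has
coefficients $\cO(n^{-2})$, so the coefficients of $\nu$, $\nu^2$ and
$\nu^3$ give (\ref{eq:main}). This completes the proof of Theorem
\ref{thm}.

\subsection{Ergodic Capacity}
\label{sec:cap}

The uniformity of the errors allows us to optimize the input. The
following is proved in Appendix \ref{app:Q}.

\begin{corollary}
\label{cor}
Let $M$ be fixed, $n_r\le Kn$, $\sum_l\rho_l\|\bR_l\|\|\bT_l\|\le K$ and
$\sum_l\rho_l\Tr\bR_l\Tr\bT_l\ge n^2/K$. Then $\Gamma$ attains its
maximum over $\bQ\ge0$, $\Tr\bQ=n$. Any maximizer $\bQ_*$ commutes with
$\tilde\bT=\sum_l\rho_lt_l(\bQ_*)\bT_l$, and in a common eigenbasis its
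eigenvalues are
\begin{equation}
\label{eq:wf}
q_j=\max\big(0,\;1/\Lambda-1/\tilde T_j\big),
\end{equation}
where $\tilde T_j$ are those of $\tilde\bT$ and $\Lambda>0$ is fixed by
$\sum_jq_j=n$. Both $\max_\bQ\cC_1(\bQ)$ and $\cC_1(\bQ_*)$ equal
$\Gamma(\bQ_*)+\cO(1/n)$.
\end{corollary}

\subsection{Special Cases}

Taking $M=1$ gives narrowband channels whose covariance is a sum of
Kronecker products, such as the dual-polarized channels of \cite{MS}.
More generally, the estimates used only that $\bH$ is a circularly
symmetric Gaussian matrix of size $\cO(n)$ satisfying (\ref{eq:eta}).
The sum there may be infinite and its matrices need not be positive.
With $\Gamma$ and $V$ written as in (\ref{eq:GV2}), the conclusions
therefore extend to infinite delay profiles obeying Assumption
\ref{ass}. They also extend to independent entries $H_{ab}$ with
variances $n^{-1}\sum_lx_l(a)y_l(b)$, provided that
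$\sum_l\|x_l\|_\infty\|y_l\|_\infty\le K$. We make no claim for
covariances that admit no bounded decomposition (\ref{eq:eta}).

\section{Analysis of Results}
\label{sec:analysis}

\subsection{Outage Mutual Information}

The variance stays away from zero as soon as one path has
$\Tr\bR_l\Tr\bar\bT_l\ge n^2/K$. Indeed, $\bM_r$ and $\bM_t^{00}$ have
nonnegative entries and $\bF\ge\bI/\kappa$, so by the Cauchy--Schwarz
inequality
\[
V\ge\Tr\bM_r\bM_t^{00}\ge(\bM_r)_{ll}(\bM_t^{00})_{ll}
\ge\frac{(\Tr\bR_l\,\Tr\bar\bT_l)^2}{\kappa^4n^3n_r}.
\]
In that case, under Assumption \ref{ass}, the rate with a fixed outage
probability $P_{out}\in(0,1)$ is
$\Gamma+\sqrt V\,\Phi^{-1}(P_{out})+o(1)$, where $\Phi$ is the standard
normal distribution function.

\subsection{Example: Spatially Uncorrelated Paths}

Let $n_r=n$, $\bR_l=\bT_l=\bQ=\bI$, and fix $\rho=\sum_l\rho_l>0$. Then
$\bF=(1-x)\bI$, where $x\in(0,1)$ solves $x=\rho(1-x)^2$. The matrix
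$\bM_r$ has rank one, and
\[
\Gamma=-nM\,[\,2\log(1-x)+x\,],\qquad
V=-\sum_{k,k'}\log\Big(1-x^2\Big|\sum_l\frac{\rho_l}{\rho}\,\omega_l^{k-k'}\Big|^2\Big).
\]
For $M=1$, equations (\ref{eq:a1}) and (\ref{eq:a3}) give
\[
\cC_1=\Gamma+\frac{x^3(2+x)}{6n(1-x)(1+x)^3}+\cO(n^{-3}),\qquad
\cC_3=\frac2n\Big(\frac{x}{1+x}\Big)^3+\cO(n^{-3}).
\]
At low power the leading term of $\cC_3$ reduces to $2\rho^3/n$, the
third cumulant of $\Tr\bH\bH^\dagger$, as it should.

\section{Conclusion}

For bounded correlations and a fixed number of frequencies, the
formulas of \cite{MS} hold with their stated errors, uniformly in the
number of paths. The mean and variance come together from an explicit
Gaussian solution of a heat equation, and the corrections come from
iterating the same equation. Because the logarithm of the generating
function is nearly a polynomial, finitely many integer values suffice,
and for the Gaussian limit two are enough.

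\appendices

\section{Gaussian Integrals}
\label{app:gauss}

Let $\xi,\xi'$ be independent standard real Gaussian vectors. In the
first two facts the functions are smooth and complex valued, and they
and their derivatives grow at most polynomially.

\begin{fact}[Covariance Identity \cite{BGH}]
\label{f:cov}
With $\xi_u=u\xi+\sqrt{1-u^2}\,\xi'$,
\[
\av{f_1(\xi)f_2(\xi)}-\av{f_1(\xi)}\av{f_2(\xi)}
=\int_0^1\av{(\nabla f_1)(\xi_u)\cdot(\nabla f_2)(\xi)}du .
\]
\end{fact}

\begin{fact}
\label{f:heat}
$\frac{d}{ds}\av{f(\sqrt s\,\xi)}=\frac12\av{(\nabla^2f)(\sqrt s\,\xi)}$,
where $\nabla^2$ is the Laplacian.
\end{fact}

These follow by differentiating $\av{f_1(\xi_u)f_2(\xi)}$ and
$\av{f(\sqrt s\,\xi)}$ and integrating by parts.

\begin{fact}[{Gaussian Concentration \cite[Theorem 5.5]{BLM}}]
\label{f:conc}
If $f$ is real and $c$-Lipschitz, then
$\av{e^{\lambda(f-\av f)}}\le e^{\lambda^2c^2/2}$ for all real $\lambda$.
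In particular, each moment of $f-\av f$ is bounded in terms of $c$.
\end{fact}

We apply Fact \ref{f:conc} to real and imaginary parts separately.
Since $\bX$ is a real-linear function of such a vector $\xi$, functions
of $\bX$ satisfy
$\nabla f_1\cdot\nabla f_2=\av{\partial_{\bX''}f_1\,\partial_{\bX''}f_2}_{\bX''}$
and $\nabla^2f=\av{\partial_{\bX''}^2f}_{\bX''}$. These are the forms
used in the text.

\section{Higher Order Terms}
\label{app:higher}

The conditions $j-m=1$ and $3m\le2j$ leave two terms of $v(0,\bZ)$. The
first is $\frac14\Tr(\bF\bZ)^4$. It has two noncrossing pairings, with
$\ell=3$, and one crossing pairing, with $\ell=1$. The second is
$\frac1{18}[\Tr(\bF\bZ)^3]^2$. Nine of its pairings join the traces by
a single pair and have $\ell=3$. Three join all factors in opposite
cyclic order and have $\ell=3$. The other three join them in the same
cyclic order and have $\ell=1$. With (\ref{eq:AB}) and
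$\bE=\sum_\alpha\bA_\alpha\bB_\alpha$, this gives $D_1=a_1\nu+a_3\nu^3$,
where
\begin{align}
a_1&=\frac14\sum_{\alpha,\beta}\Tr\bA_\alpha\bA_\beta\bB_\alpha\bB_\beta
-\frac16\sum_{\alpha,\beta,\gamma}\Tr(\bA_\alpha\bA_\beta\bA_\gamma)
\Tr(\bB_\alpha\bB_\beta\bB_\gamma),\label{eq:a1}\\
a_3&=\frac12\Tr\bE^2-\frac12\sum_\alpha\Tr(\bE\bA_\alpha)\Tr(\bE\bB_\alpha)
-\frac16\sum_{\alpha,\beta,\gamma}\Tr(\bA_\alpha\bA_\beta\bA_\gamma)
\Tr(\bB_\gamma\bB_\beta\bB_\alpha).\label{eq:a3}
\end{align}

This is the sum over pairings that defines $a_1$ and $a_3$ in
\cite{MS}. When $\bZ$ is expanded in the matrices $\bR_l^{kk'}/\sqrt n$
and $\bT_l^{kk'}/\sqrt n$, the traces $\Tr(\bF\bZ)^j$ give the cubic and
quartic terms used there, and $-\cJ_1^{-1}\eta$ corresponds to the
inverse Hessian. We keep the trace form because the component formulas
printed there have some misplaced indices. For example, the last
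product of propagators in their $a_3$ contains $p_2$ twice and omits
$p_5$.

\section{Capacity-Achieving Input Covariance}
\label{app:Q}

We prove Corollary \ref{cor}. Equations (\ref{eq:rt}) say that
\[
\log\det\Big(\bI+\sum_lr_l\bR_l\Big)
+\log\det\Big(\bI+\bQ\sum_l\rho_lt_l\bT_l\Big)-n\sum_lr_lt_l
\]
is stationary in $(r,t)$, and its stationary value is $\Gamma/M$. The
solution is unique and bounded, with $r_l\le\rho_l\|\bT_l\|$ and
$t_l\le K\|\bR_l\|$, so it is continuous in $\bQ$. Hence $\Gamma$ attains
its maximum. The Hessian in $(r,t)$ has determinant
$\pm n^{2L}\det(\bI-\bM_r\bM_t^{00})\ne0$. By the implicit function
theorem and stationarity, $\Gamma$ can be differentiated in $\bQ$ with
$(r,t)$ held fixed.

At their respective maximizers $\bQ$, both $\Gamma/M$ and $\cC_1/M$
therefore have a gradient of the form
\[
\bP=\av{\bS^{1/2}(\bI+\bS^{1/2}\bQ\bS^{1/2})^{-1}\bS^{1/2}} .
\]
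In the first case $\bS=\tilde\bT$. In the second
$\bS=\hat\bG_0^\dagger\hat\bG_0$, since all $\hat\bG_k$ have the same
distribution. Maximality gives $\Tr\bP(\bQ'-\bQ)\le0$ for every
admissible $\bQ'$, so $\bP\bQ=\Lambda\bQ$ with $\Lambda=\|\bP\|$. Thus
$\Lambda\bQ=\bQ^{1/2}\bP\bQ^{1/2}\le\bI$. The Cauchy--Schwarz inequality
gives
\[
\av{\Tr\bS}^2\le\Tr\bP\,\av{\Tr\bS+\Tr\bQ\bS^2}
\le n^2\Lambda\,\big(\|\av{\bS}\|+\|\av{\bS^2}\|\big).
\]

The last two norms are $\cO(1)$. In the first case this holds because
$\|\tilde\bT\|\le K^2$. In the second it follows from (\ref{eq:eta})
with input covariance $\bI$, together with Wick's formula
\[
\av{\bS^2}=\av{\bS}^2+
\big\langle\hat\bG_0^\dagger\langle\hat\bG_0\hat\bG_0^\dagger\rangle\hat\bG_0\big\rangle .
\]
In both cases the power hypothesis gives $\av{\Tr\bS}\ge n/(K(1+K))$,
where in the first we use $\bF_r\ge\bI/(1+K)$. It follows that
$\|\bQ\|\le1/\Lambda=\cO(1)$. Both maximizers thus satisfy Assumption
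\ref{ass} with a constant depending only on $K$. Applying Theorem
\ref{thm} to each of them gives
\[
\Gamma(\bQ_*)-\cO(1/n)\le\cC_1(\bQ_*)\le\max_\bQ\cC_1(\bQ)\le\Gamma(\bQ_*)+\cO(1/n).
\]

Finally, for $\bS=\tilde\bT$ the relation $\bP\bQ_*=\Lambda\bQ_*$ reads
$\bI-(\bI+\tilde\bT\bQ_*)^{-1}=\Lambda\bQ_*$. So $\tilde\bT\bQ_*$ is
Hermitian, and the two matrices commute. In a common eigenbasis,
$\tilde T_j/(1+q_j\tilde T_j)\le\Lambda$, with equality when $q_j>0$.
This is (\ref{eq:wf}).

\end{document}
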